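# Regret Bounds for LQ Adaptive Control Under Attacks on a Constant Fraction of the Database: One Trusted Bit Suffices Below One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much tamper-proof memory a linear quadratic adaptive controller needs when its past data are kept in a database under attack. At each time $t$, the attacker may rewrite any $\max\{N,\rho t\}$ of the $t$ stored records, by any amount, and may choose different records at the next step. The controller has a clock, sees the current state, can attach a note to each record, and does not know the horizon. The plant lies in a known compact set of controllable systems with a known common stabilizing gain. For every $\rho<1/2$, we construct a controller with **one trusted bit** whose expected regret is $\tilde O(\sqrt T+N)$, with $N$ unknown. For Gaussian noise and parameter sets with nonempty interior, both the bit and the threshold are sharp. Without trusted memory, worst-case regret is not $O(T/\log^2T)$ for any $\rho>0$. For $\rho\ge1/2$, against attackers who can read the trusted memory, $(mn/4+o(1))\log_2T$ bits are necessary and sufficient for regret $T^{1/2+o(1)}$, where $n$ and $m$ are the state and input dimensions.

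## 1 Introduction

A learning-based controller depends on stored measurements as well as on its sensors and actuators. When those measurements are kept on a remote server, an intruder can mislead the controller without touching the plant. Chekan and Langbort [1] isolated this threat under the name *database attack* and asked whether a controller that keeps receiving correct measurements can undo its effects. They enlarged the confidence sets of [2] and obtained a regret bound $O((\Lambda\sqrt N)^p\sqrt T)$ for $N$ attacks of known maximal size $\Lambda$, with $p<2+2(n+m+1)$. This bound gives no sublinear guarantee when a constant fraction of the data is altered.

As they point out, a controller uses a database because its own memory is short. This raises a design question: how much memory must be protected so that the rest can be left exposed? The table gives our answer, under the assumptions stated in the abstract and with $N$ fixed in the last row.

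| Rewritten fraction | Trusted memory | Worst-case regret |
|---|---|---|
| $\rho>0$ | none | not $O(T/\log^2T)$ |
| $\rho<1/2$ | one bit | $\tilde O(\sqrt T+N)$ |
| $\rho\ge1/2$ | $(\mu+o(1))\log_2T$ bits, $0<\mu\le mn/4$ | optimal rate $T^{1-2\mu/(mn)+o(1)}$ |

The second row is the main result. Even if 49% of the database is forged afresh at every step, one protected bit restores the attack-free regret [2, 3, 4] up to logarithmic factors. Two features distinguish this setting from earlier work.

- *The amount of corruption is linear in time.* Guarantees for corruption-robust reinforcement learning grow at least linearly with the number of corruptions [5, 6]. There, the observations themselves are corrupted. Poisoning results for data-driven control [7, 8] concern data collected offline. Under a database attack, each state is seen correctly once, and we show that this is enough. Reliable memory combined with unreliable storage has been studied for data structures [9, 10], and learning with a clock and finitely many states goes back to Cover [11].

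- *The scarce resource is memory.* The closest information bound for LQ control is that of Han, Kostina and Hassibi [12]. They show that $\Theta(\log T)$ bits must cross a plant-to-controller link to obtain $\tilde O(\sqrt T)$ regret. We show that below the threshold $1/2$ the learned model can live in the attacked database, with one bit protected.

Our construction borrows two ideas from coding with feedback. One is to count the lies needed to keep a candidate plausible [13, 14]. The other is to list-decode and then resolve the list using a few coordinates on which its members differ [15, 16]. The difficulty here is that the attacker can change the list at every step, while the controller cannot remember even the index of a coordinate. We measure the plant with large input pulses, as in [17].

Section 2 reviews the control problem. Section 3 defines the attack and proves that some trusted memory is needed. Section 4 constructs the one-bit controller, and Section 5 treats $\rho\ge1/2$.

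## 2 A review of LQ adaptive control

Consider
$$x_{t+1}=A_*x_t+B_*u_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0=0$, and $Q,R\succ0$ are known.

**Assumption 1.** The pair $\Theta_*=(A_*,B_*)$ belongs to a known compact set $S$ of controllable pairs. A gain $K_0$ is known such that $A+BK_0$ has spectral radius less than one for every $(A,B)\in S$.

A known stabilizing gain is also assumed in [3, 4], but not in [1].

**Assumption 2.** Let $\mathcal F_t$ contain everything seen or chosen by the controller and attacker through time $t$. Given $\mathcal F_t$, the noise $\omega_{t+1}$ has mean zero, covariance $I$, and $L$-sub-Gaussian coordinates.

We call the noise *Gaussian* if this conditional law is $\mathcal N(0,I)$. The positive constants $c,C$ may change from line to line. They depend only on $S,Q,R,K_0,L$ and the fixed parameters $\rho,\beta$ introduced below.

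Let $P(\Theta)$ be the stabilizing Riccati solution and $K(\Theta)$ the optimal gain. Write $K_*=K(\Theta_*)$, $\mathcal K=K(S)$ and $\|x\|_P^2=x^\top Px$. The maps $P(\cdot)$ and $K(\cdot)$ are smooth near $S$, hence Lipschitz on $S$. By compactness and the Riccati equation, there are $\alpha\in(0,1)$ and $\varepsilon_0>0$ such that, throughout $S$,
$$\|(A+BK_0)^t\|\le C\alpha^t,\tag{1}$$
$$\|(A+BK)x\|_{P(\Theta)}\le\alpha\|x\|_{P(\Theta)}\quad\text{if }\|K-K(\Theta)\|\le\varepsilon_0.\tag{2}$$

Define the regret and the input error by
$$R_T=\sum_{t<T}\big(\mathbb Ec_t-\operatorname{Tr}P(\Theta_*)\big),\qquad e_t=\|u_t-K_*x_t\|^2,\qquad E_T=\sum_{t<T}\mathbb Ee_t.$$
With $v_t=u_t-K_0x_t$, inequalities (1) and (2) give
$$\|x_t\|\le C\sum_{r<t}\alpha^{t-r}\big(\|v_r\|+\|\omega_{r+1}\|\big),\tag{3}$$
$$\|x_t\|\le C\sum_{r<t}\alpha^{t-r}\big(\sqrt{e_r}+\|\omega_{r+1}\|\big).\tag{4}$$

The following comparison is standard (compare [4]).

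**Lemma 1.** *There is an integer $H$ such that, for all plants in $S$ and all adapted inputs,*
$$R_T\le CE_T,\qquad R_{T+H}\ge cE_T-C,\qquad\sum_{t\le T}\mathbb E\|x_t\|^2\le C(T+E_T).$$

*Proof.* Inequality (4) and Cauchy–Schwarz give the last claim, and also $\mathbb E\|x_T\|^2\le C(1+E_T)$. If $E_T$ or $R_{T+H}$ is finite, so are the second moments below. With $P=P(\Theta_*)$, completing squares gives
$$R_T+\mathbb E\|x_T\|_P^2=\sum_{t<T}\mathbb E\|u_t-K_*x_t\|^2_{R+B_*^\top PB_*}.$$
This proves the first claim.

The expected cost of the next $H$ steps is at least $\mathbb E\|x_T\|^2_{P_H}$, where $P_H$ is the $H$-step Riccati iterate with zero terminal cost. Hence
$$R_{T+H}\ge\lambda_{\min}(R)E_T-C\|P-P_H\|(1+E_T)-H\operatorname{Tr}P.$$
By Dini's theorem, $P_H\uparrow P$ uniformly on $S$. A large fixed $H$ gives the second claim. ∎

We identify the plant through its impulse response. Put $A_0=A+BK_0$ and $D=(n+1)nm$. Let $g(\Theta)\in\mathbb R^D$ list the entries of $B,A_0B,\dots,A_0^nB$. The matrix $[B,\dots,A_0^{n-1}B]$ has a right inverse bounded uniformly on $S$, and
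$$A_0[B,\dots,A_0^{n-1}B]=[A_0B,\dots,A_0^nB].$$
It follows that $\|\Theta-\Theta'\|\le C\|g(\Theta)-g(\Theta')\|_\infty$ on $S$.

Given an estimate $\hat g$, choose $\hat\Theta\in S$ minimizing $\|g(\hat\Theta)-\hat g\|_\infty$. The *fitted gain* $\hat K=K(\hat\Theta)$ satisfies
$$\|\hat K-K_*\|\le C\|\hat g-g(\Theta_*)\|_\infty.\tag{5}$$

## 3 Database attacks and the need for trusted memory

The controller has a trusted register $b_t$ with at most $2^{M_t}$ possible values, where $M_t$ is nondecreasing and $b_0$ is fixed. Step $t$ proceeds as follows.

1. The true database consists of the records $(x_r,u_r,\nu_r)$ for $r<t$. Each *note* $\nu_r$ is a finite binary string.
2. The attacker *displays* $t$ records, which differ from the true records in at most $\max\{N,\rho t\}$ positions.
3. The controller computes $(u_t,\nu_t,b_{t+1})$ from $t$, $x_t$, $b_t$ and the display, possibly with fresh randomness.

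Computation within a step is unrestricted, but the controller retains only the register. Its rules do not depend on the horizon.

The attacker knows the plant, the controller, and the true history, including $x_t$ and $b_t$. It may randomize. It may alter inputs and notes as well as states, and the alterations need not be bounded. We write $\bar R_T(\rho,N)$ for the supremum of $R_T$ over $S$ and all such attackers.

Our first result applies to every controller without a register, however it probes the plant or encodes its notes.

**Theorem 1.** *Let Assumption 1 hold, let the noise be Gaussian, and suppose $\mathcal K$ is infinite. For every $\rho>0$ and every controller with $M_t\equiv0$,*
$$\sum_{j\ge0}2^{-j}\max\{\bar R_{2^j}(\rho,0),0\}=\infty.$$
*In particular, $\bar R_T(\rho,0)$ is not $O(T/\log^2T)$.*

*Proof.* We may assume $\rho\le1/4$. Suppose the sum is finite, and let $W_T$ be the worst-case value of $E_T$. Lemma 1 and the monotonicity of $W_T$ give
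$$\sum_j2^{-j}(1+W_{2^j})<\infty.\tag{6}$$

Since $\mathcal K$ is infinite, some $\Theta'\in S$ is a limit of plants $\Theta\in S$ with $K(\Theta)\ne K(\Theta')$. Fix $\Theta'$, take such a $\Theta$ as the true plant, and put $\varepsilon=\|\Theta-\Theta'\|\le1$.

*The attack.* The attacker simulates an unattacked *shadow* loop with the same controller and plant $\Theta'$. Primes denote its variables. Define
$$Y_t=\#\{r<t:x_r\ne x_r'\},\qquad\tau=\inf\{t:Y_t>\rho t\}.$$
The attacker displays the shadow database before $\tau$, and the true database from $\tau$ on.

If $t<\tau$ and $x_t=x_t'$, the two controllers have identical arguments, and the attacker sets $(u_t',\nu_t')=(u_t,\nu_t)$. Otherwise it samples the shadow output separately. At any $t<\tau$, only $Y_t$ displayed records are false, so the attack is admissible.

The noises are joined by the reflection coupling of Gaussians (see, for example, [18]). Let $\varphi$ be the standard Gaussian density, $\omega=\omega_{t+1}$, and
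$$h_t=Ax_t+Bu_t-A'x_t'-B'u_t'.$$
With probability $\min\{1,\varphi(\omega+h_t)/\varphi(\omega)\}$, set $\omega_{t+1}'=\omega+h_t$. Otherwise, obtain $\omega_{t+1}'$ by reflecting $\omega$ in $h_t^\perp$. The resulting conditional density is
$$\min\{\varphi(y),\varphi(y-h_t)\}+(\varphi(y)-\varphi(y-h_t))_+=\varphi(y),$$
so the shadow loop has the correct law.

In the first case the next states coincide. The second case has conditional probability at most $\|h_t\|$, and then their difference is $(1+2\omega^\top h_t/\|h_t\|^2)h_t$, a positive multiple of $h_t$. The difference has conditional mean $h_t$. Thus, with $P=P(\Theta)$ and $d_t=\|x_t-x_t'\|_P$,
$$d_{t+1}=\|h_t\|_P+\zeta_{t+1},\qquad\mathbf 1\{x_{t+1}\ne x_{t+1}'\}\le C\|h_t\|_P+\zeta_{t+1}',\tag{7}$$
where $\zeta,\zeta'$ are martingale differences with variances at most $C$.

*The attack usually lasts forever.* Let $e_t'=\|u_t'-K(\Theta')x_t'\|^2$. By (2) and the Lipschitz continuity of $K(\cdot)$,
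$$\|h_t\|_P\le\alpha d_t+C\big(\varepsilon\|x_t'\|+\sqrt{e_t}+\sqrt{e_t'}\big).$$
Sum this inequality, use (7) to absorb the terms $\alpha d_t$, and apply (4) to the shadow loop. This gives
$$Y_T\le C\Big(\varepsilon\sum_{t\le T}\|\omega_t'\|+\sum_{t<T}(\sqrt{e_t}+\sqrt{e_t'})+\Big|\sum_{0<t<T}\zeta_t\Big|+\Big|\sum_{0<t<T}\zeta_t'\Big|\Big).$$
Both loops have expected cumulative input error at most $W_T$. Center the first sum and apply Cauchy–Schwarz to the second. We obtain $Y_T\le C\varepsilon T+Z_T$ with $\mathbb EZ_T^2\le CT(1+W_T)$. For all small $\varepsilon$, therefore,
$$\Pr(Y_T>\rho T/2)\le C(1+W_T)/T.$$

If $2^{j-1}<\tau\le2^j$, then $Y_{2^j}>\rho2^{j-1}$. By (6), there is a $T_0$, independent of $\varepsilon$, such that $\Pr(T_0<\tau<\infty)\le1/8$.

Until the loops first separate, $\|h_t\|\le\varepsilon(\|x_t'\|+\|u_t'\|)$. Hence
$$\Pr(\tau\le T_0)\le\varepsilon\sum_{t<T_0}\mathbb E\big(\|x_t'\|+\|u_t'\|\big).$$
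The sum is finite and does not depend on $\Theta$. Fix $\Theta$ so close to $\Theta'$ that the right side is at most $1/8$. Then $\Pr(\tau=\infty)\ge3/4$.

*The contradiction.* The events $I_t=\{\tau=\infty,\ x_t=x_t'\}$ satisfy $\sum_{t<T}\Pr(I_t)\ge9T/16$. Put $\Delta=K(\Theta)-K(\Theta')\ne0$. On $I_t$ the inputs agree, so $\|\Delta x_t'\|^2\le2e_t+2e_t'$.

For $t\ge1$, projecting the fresh noise on a top right singular vector of $\Delta$ gives
$$\Pr\big(\|\Delta x_t'\|<\|\Delta\|/4\big)\le\frac1{2\sqrt{2\pi}}<\frac15.$$
Consequently
$$4W_T\ge\frac{\|\Delta\|^2}{16}\Big(\frac{9T}{16}-\frac T5-1\Big),$$
which contradicts (6). ∎

## 4 A self-correcting algorithm with one trusted bit

Fix $0<\rho<1/2$. A bit held in the register can be repeated in the notes until the attacker can no longer outvote it. This multiplies the elapsed time by a constant. Storing $\ell$ bits one after another would multiply it by $e^{\Theta(\ell)}$, which is too slow because we need $\ell\asymp\log t$. We first reduce this factor to a polynomial in $\ell$, and then build the controller.

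### 4.1 Storing an estimate in the presence of attack

**Lemma 2.** *For every power of two $\ell\ge2$ there is an integer $\Gamma(\ell)\in[3,C\ell^C]$ with the following property. For every integer $s\ge1$ there is a deterministic procedure that uses one register bit, only during $[2s,\Gamma s)$, and writes $O(\ell)$ bits per note in fields of its own that are blank before time $2s$. Suppose that:*

- *at every time $t\ge2s$, at most $\rho t$ displayed records are false;*
- *at each time $2s,3s,\dots,(\Gamma-1)s$, the procedure receives a reading at distance less than $1/8$ from a fixed $z\in[1,2^\ell-1]$.*

*Then at every $t\ge\Gamma s$, as long as it keeps writing its notes, the procedure computes from the display an integer $w$ with $|w-z|\le1$.*

*Proof.* Put
$$\kappa=1-2\rho,\qquad\gamma=\lceil2/\kappa\rceil,\qquad\bar L=\lceil16/\kappa^3\rceil.$$
A *period* is an interval $[a,\gamma a)$ with $a$ a multiple of $s$. For $t\ge\gamma a$,
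$$t-a\ge(1-\kappa/2)t=2\rho t+\kappa t/2.\tag{8}$$
The schedule below is fixed, so the clock identifies the current phase. If an operation is undefined, or a list has more than $\bar L$ members, the procedure uses a default value. The proof shows that neither happens under the hypotheses.

**Step 1: Posting a bit.** To *post* a bit available at time $a$, hold it in the register during $[a,\gamma a)$ and write it in a new field of every note. At each later time $t$, read the value carried in that field by more than $\rho t$ displayed records, and copy it into the new note.

By induction, all true records in $[a,t)$ carry the correct value, while earlier ones leave the field blank. By (8), more than $\rho t$ displayed records carry the correct value. At most $\rho t$ carry the opposite value. Thus the bit is available from time $\gamma a$ on, and the register is free again.

**Step 2: Fixing a word.** Let $y$ be the first reading. Choose $o\in\{0,1/2\}$ so that $y+o$ is at distance at least $1/4$ from the integers, and post this choice during $[2s,2\gamma s)$. Set $w=\lfloor y+o\rfloor$. Then $|w-z|<1$, and we regard $w$ as an $\ell$-bit word.

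Every later reading $y'$ satisfies $|y'-y|<1/4$, so $\lfloor y'+o\rfloor=w$. Hence the procedure knows $w$ at each reading time from $2\gamma s$ on, although it cannot retain it. We call all other words *false*.

**Step 3: Reducing to boundedly many candidates.** Let $\ell'=\lceil256\ell/\kappa^4\rceil$. Assign to each word a codeword in $\{\pm1\}^{\ell'}$ so that distinct words have codewords with inner product at most $\kappa^2\ell'/8$ in absolute value. A random assignment has this property with positive probability, by Hoeffding's inequality and a union bound.

Set
$$a_0=2\gamma s,\qquad a_1=\gamma(a_0+\ell's),\qquad a_2=\gamma a_1.$$
For $r\in[a_0,a_2)$, let $\chi_r(w')$ be coordinate $\lfloor r/s\rfloor\bmod\ell'$ of the codeword of $w'$. The procedure writes the *sign* $\chi_r(w)$ in note $r$. It computes this sign at each reading time and holds it in the register until the next.

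Notes may also carry a set of words. A record with index $r$, whether true or displayed, *excludes* $w'$ if either of the following holds:

- it carries a set that does not contain $w'$;
- $r\in[a_0,a_2)$ and its sign differs from $\chi_r(w')$.

A missing or malformed sign is read as $+1$. For $t\ge a_1$, define the list
$$\mathcal L_t=\{w':\text{at most }\rho t\text{ displayed records exclude }w'\}.$$
Note $t$ carries the set $\mathcal L_t$, except at certain times in Step 4, when it carries a subset of $\mathcal L_t$ that retains $w$. By induction, no true record excludes $w$, and $w\in\mathcal L_t$ at all these times.

Call a word *dead* at time $t\ge a_1$ if more than $2\rho t$ true records exclude it, and *alive* otherwise. We use two facts.

**(a)** A dead word is absent from $\mathcal L_t$ and stays dead. Indeed, more than $\rho t$ displayed records exclude it, so the new true record excludes it too. Its count rises by $1$, while the threshold rises by $2\rho<1$.

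**(b)** A word absent from every set written during a period $[a,\gamma a)$, where $a\ge a_1$, is dead at time $\gamma a$. This follows from (8).

We next bound the lists by the usual Johnson argument. Fix $t\in[a_1,a_2)$. Let $I$ be the longest initial segment of $[a_0,t)$ whose length is a multiple of $\ell's$. By (8),
$$|I|\ge t-a_0-\ell's\ge2\rho t+\kappa t/2.$$
Let $\sigma\in\{\pm1\}^I$ be the displayed signs, and restrict each $\chi(w')$ to $I$. Every $w'\in\mathcal L_t$ satisfies
$$\langle\sigma,\chi(w')\rangle\ge|I|-2\rho t\ge\kappa|I|/2.$$
Distinct words have inner product at most $\kappa^2|I|/8$ on $I$. Summing over the list and applying Cauchy–Schwarz gives
$$\frac{\kappa^2}4|\mathcal L_t|^2\le|\mathcal L_t|+\frac{\kappa^2}8|\mathcal L_t|^2.$$
Thus $|\mathcal L_t|\le8/\kappa^2$.

The attacker can vary these lists. However, by (8), a word alive at $a_2$ must have appeared in at least $a_2-a_1-2\rho a_2\ge\kappa a_2/2$ of them. Counting appearances shows that at most $\bar L$ words are alive at $a_2$. By (a), every later list is contained in this one set of words.

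**Step 4: Eliminating the false candidates.** Starting at $a_2$, run $\bar L$ rounds. We show that each round kills a false word if one is alive at its start.

For a false word $w'$, let $p(w')\in\{1,\dots,\ell\}$ be the first position at which it differs from $w$. A round performs a binary search, starting from $(j_-,j_+)=(0,\ell)$. It maintains two properties:

1. Every false word with $p(w')\le j_-$ is dead.
2. If any false word was alive at the start of the round, one such word has $p(w')\le j_+$.

Let $j=(j_-+j_+)/2$. For one period, use the register to record whether any list in that period contains two words that differ in their first $j$ positions. Post the answer during the next period. The current values of $j_-$ and $j_+$ can always be recomputed from the answers already posted.

Since $w$ belongs to every list, the answer is yes exactly when some list contained a false word with $p(w')\le j$. In that case, (a) shows that the word was alive at the start of the round, and we set $j_+=j$. Otherwise, (b) shows that all such words are dead, and we set $j_-=j$. Both properties are preserved.

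After $\log_2\ell$ questions, $j_+=j_-+1$. At the start of one more period, obtain bit $j_+$ of $w$ from the reading and hold it in the register. Throughout this period, write only those members of $\mathcal L_t$ that agree with this bit. By (b), every word with $p(w')=j_+$ dies. Together with property 1, this shows that the word in property 2 is now dead.

After $\bar L$ rounds only $w$ is alive. From then on $\mathcal L_t=\{w\}$, and copying the list requires no register. The last round ends at time $\Gamma s$, where
$$\Gamma=\gamma^2(2\gamma+\ell')\,\gamma^{\bar L(2\log_2\ell+1)}\le C\ell^C.$$
Each note contains at most one sign, $\bar L$ words, and $O(\log\ell)$ posted bits. ∎

### 4.2 Regret analysis of the attacked system

Let $s_0$ be a sufficiently large integer. For $k\ge0$, let $\ell_k$ be the least power of two that is at least $\log_2s_k$, and set
$$s_{k+1}=\Gamma(\ell_k)s_k,\qquad\lambda_k=\log s_k,\qquad U_k=s_k^{1/4}\lambda_k^3.$$
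*Stage $k$* is the interval $[s_k,s_{k+1})$, divided into *blocks* of length $s_k$. The stages are assigned cyclically to the $D$ entries of $g(\Theta_*)$. Write $\mathbf e_l$ for the $l$-th coordinate vector.

**Algorithm 1.** Apply $u_t=K_0x_t+v_t$, with $v_t=0$ before $s_0$. Suppose stage $k$ is assigned entry $(i,l)$ of $A_0^{j-1}B_*$.

1. **Probe.** In each block, set $v_t=0$ during the first $\lceil\lambda_k^2\rceil$ steps and the last $n+1$ steps, with one exception. If the next block starts at $\tau$, set $v_{\tau-j}=U_k\mathbf e_l$.
2. **Store.** Run the procedure of Lemma 2 with parameters $(\ell_k,s_k)$. Its reading at time $\tau$ is $2^{\ell_k-1}+(x_\tau)_i/\lambda_k^3$. Keep writing its notes until stage $k+D$ ends. Its output $w$ gives the estimate $(w-2^{\ell_k-1})s_k^{-1/4}$ of the assigned entry.
3. **Regulate.** At all times not covered by item 1, recover the estimates of the preceding $D$ stages from the display and compute their fitted gain $\hat K_t$. Use $\hat K_t=K_0$ if $k<D$. Let $v_t$ be the projection of $(\hat K_t-K_0)x_t$ onto the ball of radius $\lambda_k^2$.

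Only the current stage uses the register. The notes have $O(\log t)$ bits.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $0<\rho<1/2$. Algorithm 1 is deterministic, has one trusted bit, and satisfies*
$$\bar R_T(\rho,N)\le C(\sqrt T+N)\log^CT$$
*for all $T\ge3$ and $N\ge0$. It does not use $T$ or $N$.*

*Proof.* By Lemma 1, it suffices to bound $E_T$. Write $\lesssim$ for inequality up to a factor $C\log^CT$. There are $\lesssim1$ stages beginning before $T$. Each has $\lesssim1$ blocks and satisfies $U_k^2\lesssim\sqrt T$.

*Early stages.* Call stage $k$ *safe* if $k\ge D$ and $s_{k-D}\ge N/\rho$. The times before $T$ outside safe stages form an initial interval of length $\lesssim1+N$. Apart from pulses, $\|v_t\|\lesssim1$, and the pulses have total energy $\lesssim\sqrt T$. By (3) and Cauchy–Schwarz, this interval contributes $\lesssim N+\sqrt T$ to $E_T$.

*Large noise.* Define
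$$\mathcal G_k=\{\|\omega_r\|\le\lambda_k\text{ for all }r\le s_{k+1}\},\qquad\mathcal H_k=\bigcap_{k'=k-D}^k\mathcal G_{k'}.$$
Assumption 2 gives
$$\Pr(\mathcal G_k^c)\le2ns_{k+1}\exp\big(-\lambda_k^2/(2nL^2)\big).$$
Since $s_{k+1}/s_{k-D}$ is polylogarithmic in $s_{k-D}$, we have $\Pr(\mathcal H_k^c)\le Cs_{k+1}^{-8}$.

The bound $\|v_t\|\le t$ always holds, so (3) gives $\mathbb Ee_t^2\le Ct^4$. For $t$ in a safe stage $k$, Cauchy–Schwarz yields $\mathbb E[e_t\mathbf 1_{\mathcal H_k^c}]\le Ct^{-2}$. These terms contribute $O(1)$ in total.

*Accuracy of the readings.* On $\mathcal G_k$, consider a reading time $\tau$ of stage $k$. The latest pulse contributes $U_kA_0^{j-1}B_*\mathbf e_l$ to $x_\tau$. By (1), noise and projected inputs contribute at most $C\lambda_k^2$ in norm. Earlier pulses contribute at most $CU_k\alpha^{s_k}\le C$.

If $g$ is the assigned entry, every reading is therefore within $C/\lambda_k$ of
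$$z=2^{\ell_k-1}+s_k^{1/4}g.$$
The constant here is independent of $s_0$. For large $s_0$, the error is less than $1/8$ and $z\in[1,2^{\ell_k}-1]$. This holds whatever the attacker displays.

*Safe stages.* Let stage $k$ be safe and suppose $\mathcal H_k$ holds. From time $s_{k-D}$ on, the attack budget is $\rho t$. Lemma 2 applies to each of the preceding $D$ stages, and (5) gives
$$\|\hat K_t-K_*\|\le Cs_{k-D}^{-1/4}\le\varepsilon_0.\tag{9}$$

By (3), $\|x_t\|\le CU_k$ throughout the stage. The times covered by item 1 thus contribute $\lesssim U_k^2\lesssim\sqrt T$.

After the initial zero-offset steps of a block, the state has norm at most $C\alpha^{\lambda_k^2}U_k+C\lambda_k\le C\lambda_k$. While the projection is inactive, (2) and (9) give
$$\|x_{t+1}\|_P\le\alpha\|x_t\|_P+C\lambda_k.$$
These constants are again independent of $s_0$. For large $s_0$, induction shows that the state remains $O(\lambda_k)$ and that the projection at radius $\lambda_k^2$ stays inactive. At the regulation times,
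$$e_t\le C\lambda_k^2s_{k-D}^{-1/2}\lesssim t^{-1/2}.$$
Summing all contributions proves the theorem. ∎

**Remark.** Theorem 2 also holds when the database stores only states and inputs, as in [1]. Round one coordinate of $u_t$ to $\lceil\log_2(t+1)\rceil$ binary places and append a self-delimiting encoding of $\nu_t$ as further digits. This changes $u_t$ by $O(1/(t+1))$. The change is absorbed by the noise bounds in the proof, and its squares are summable.

## 5 Attacks on half or more of the database

Let $\mathsf N(\delta)$ be the largest number of gains in $\mathcal K$ with pairwise distances at least $\delta$. An attacker who controls half of the records can present a second history that is as credible as the true one. Only the register and the current state can then distinguish them.

**Theorem 3.** *Let Assumption 1 hold and let the noise be Gaussian. Suppose the register has at most $q$ values at each time before $T$, and $\mathsf N(\delta)\ge2q$. Then*
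$$\bar R_T(\rho,N)\ge c\delta^2T'-C,$$
*where $T'=T$ if $\rho\ge1/2$, and $T'=\min\{T,N\}$ otherwise.*

*Proof.* Let $T_1=\lfloor T'\rfloor-H$, with $H$ from Lemma 1. We may assume $T_1\ge4$, because $\delta\le\operatorname{diam}\mathcal K$ and Lemma 1 implies $R_T\ge-C$. Draw $\Theta$ uniformly from $2q$ plants with $\delta$-separated gains. All expectations below include this draw.

Define the attack recursively. At an even time $t\in[2,T_1)$, the earlier rules determine the joint law of $\Theta$, the true database $\mathcal D$, and $(b_t,x_t)$. The attacker draws a fresh pair $(\Theta',\mathcal D')$ from the conditional law of $(\Theta,\mathcal D)$ given $(b_t,x_t)$. It displays the first half of one database followed by the second half of the other, choosing their order by a fair coin. At most $t/2$ records change, which is within its budget. At other times it displays the truth.

Exchanging the two pairs and reversing the coin preserves both the joint law and the display. Thus $(\Theta,x_t,u_t)$ and $(\Theta',x_t,u_t)$ have the same law. With
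$$\psi(b,x)=\mathbb E[K(\Theta)x_t\mid b_t=b,\ x_t=x],$$
we obtain
$$\mathbb Ee_t\ge\tfrac14\mathbb E\|(K(\Theta)-K(\Theta'))x_t\|^2=\tfrac12\mathbb E\|K(\Theta)x_t-\psi(b_t,x_t)\|^2.\tag{10}$$

In $L^2$ of the unit ball, the $2q$ maps $x\mapsto K(\Theta)x$ are $c_1\delta$-separated, where $c_1>0$ depends only on $n$. Each function $\psi(b,\cdot)$ is at distance less than $c_1\delta/2$ from at most one of them. At least half of the maps are therefore at distance at least $c_1\delta/2$ from every $\psi(b,\cdot)$.

The value $b_t$ is chosen before $\omega_t$ is drawn. Given $\Theta$ and $\mathcal F_{t-1}$, the state $x_t$ has law $\mathcal N(\mu_t,I)$, where $\mu_t=Ax_{t-1}+Bu_{t-1}$. If $\|\mu_t\|\le X$, its density on the unit ball is bounded below by a positive number depending only on $X$ and $n$. So (10) gives
$$\mathbb Ee_t\ge c(X)\delta^2\big(\tfrac12-\Pr(\|\mu_t\|>X)\big).$$

If $E_{T_1}\ge T_1$, then already $E_{T_1}\ge c\delta^2T_1$. Otherwise, Lemma 1 gives $\sum_{0<t<T_1}\mathbb E\|\mu_t\|^2\le CT_1$. For a large constant $X$, it follows that $\sum_{0<t<T_1}\Pr(\|\mu_t\|>X)\le T_1/16$. There are at least $T_1/4$ attacked times, so again $E_{T_1}\ge c\delta^2T_1$. Lemma 1 completes the proof. ∎

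When $\mathcal K$ is infinite, Theorem 3 shows that every register of fixed size incurs the term $N$ in Theorem 2, up to logarithmic factors and for $N\le T$. When $S$ has nonempty interior and the noise is Gaussian, the exponent $1/2$ cannot be improved even without attacks [4, Theorem 1].

The next theorem, proved in the Appendix, matches Theorem 3 for $\rho\ge1/2$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and fix $0<\beta\le1/4$. There is a deterministic controller that ignores the database and satisfies, for $t,T\ge3$,*
$$M_t\le\log_2\mathsf N(t^{-\beta})+C\log\log t,\qquad R_T\le CT^{1-2\beta}\log^CT.$$

**Corollary 1.** *Let Assumption 1 hold, let $S$ have nonempty interior, and let the noise be Gaussian. Fix $N$. In the model of Section 3, the trusted memory necessary and sufficient for $\bar R_T(\rho,N)\le T^{1/2+o(1)}$ is*
$$\begin{cases}\text{one bit},&0<\rho<1/2,\\[2pt](mn/4+o(1))\log_2T\text{ bits},&1/2\le\rho\le1.\end{cases}$$
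*For $\rho\ge1/2$ and $0<\mu\le mn/4$, the optimal regret among controllers with $(\mu+o(1))\log_2T$ bits is $T^{1-2\mu/(mn)+o(1)}$.*

*Proof.* The Appendix shows that $\mathcal K$ has nonempty interior. Hence $\mathsf N(\delta)\asymp\delta^{-mn}$ as $\delta\to0$. The first case follows from Theorems 1 and 2. For $\rho\ge1/2$, Theorem 3 gives
$$\bar R_T(\rho,N)\ge cT\,2^{-2M_T/(mn)}-C.$$
Theorem 4 with $\beta=\mu/(mn)$ gives the matching upper bound. ∎

## 6 Conclusion

We have determined the trusted memory needed for near-optimal regret under database attacks, for controllable plants with a known stabilizing gain, Gaussian noise, and a parameter set with nonempty interior. One bit is necessary and sufficient at every positive corruption fraction below one half. From one half on, the controller must protect as many bits, to first order, as it takes to store an accurate gain.

The one-bit construction establishes a limit and is not tuned for practice. It uses pulses of size about $t^{1/4}$, and its logarithmic exponent grows with the dimension and as $\rho\uparrow1/2$. We leave open what is possible without $K_0$, and how much memory is needed for $1/2\le\rho<1$ if a randomized register is hidden from the attacker.

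## Appendix

The controller of Theorem 4 searches successively finer nets of $\mathcal K$. It tests a gain through the optimality residual used in policy gradient methods [19]. We drop the stars from $A_*,B_*$ and write $P=P(\Theta_*)$.

For $\|K-K_*\|\le\varepsilon_0$, set $F=A+BK$ and
$$P_K=\sum_{r\ge0}(F^\top)^r(Q+K^\top RK)F^r,\qquad G_K=RK+B^\top P_KF.$$
Completing squares gives
$$P_K-P=\sum_{r\ge0}(F^\top)^r(K-K_*)^\top(R+B^\top PB)(K-K_*)F^r.$$
Therefore, uniformly on $S$,
$$G_K=(R+B^\top PB)(K-K_*)+O(\|K-K_*\|^2).\tag{11}$$

Let $\phi(K)$ be the largest absolute entry of $G_K[B,FB,\dots,F^{n-1}B]$. Feedback preserves controllability. By compactness and (11), there are constants $\varepsilon_1\in(0,\varepsilon_0]$, $c_2\in(0,1]$ and $C_2$ such that
$$c_2\|K-K_*\|\le\phi(K)\le C_2\|K-K_*\|\quad\text{if }\|K-K_*\|\le\varepsilon_1.\tag{12}$$

**Proof of Theorem 4.** Put
$$C_1=\frac{C_2+2}{c_2},\qquad\delta_p=\frac{2^{-p}\varepsilon_1}{4C_1+1}.$$
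For each $p\ge0$, fix a maximal $\delta_p$-separated subset $\mathcal K_p$ of $\mathcal K$.

Use $K_0$ until a large constant time, chosen to be a power of two. Then work in epochs $[s,2s)$, restarting the search in each. Set $\lambda=\log s$, $h=\lceil\lambda^2\rceil$ and $U=s^{1/4}\lambda^4$. Always project the intended offset $v_t=u_t-K_0x_t$ onto the ball of radius $s$.

We first work on the event that $\|\omega_r\|\le\lambda$ for all $r\le2s$. A *rest* consists of $h$ steps with $v_t=0$. By (1) and (3), every rest ends with $\|x_t\|\le C\lambda$.

*Initialization.* For each entry of $g(\Theta_*)$, rest, apply a pulse of size $U$ under feedback $K_0$, and read the response divided by $U$. The error is $O(\lambda/U)$. Round each result to a sufficiently fine fixed finite grid. By (5), this uses $O(1)$ bits and yields a member of $\mathcal K_0$ within $2\delta_0\le C_1\delta_0$ of $K_*$.

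*Testing a gain.* Suppose $\delta\ge s^{-1/4}$ and $\|K-K_*\|\le(4C_1+1)\delta\le\varepsilon_1$. We estimate entry $(i,l)$ of $G_KF^{j-1}B$, where $1\le j\le n$, by two experiments.

In each experiment, rest and then use feedback $K$. Add $U\mathbf e_l$ to the input at local time $0$. At local time $j$, add $U\mathbf e_i$ in the first experiment and $-U\mathbf e_i$ in the second. Sum the costs at local times $j,\dots,j+h-1$.

With no noise, zero initial state and an infinite horizon, these sums would be
$$U^2\big(\|\xi\|_Q^2+\|K\xi\pm\mathbf e_i\|_R^2+\|F\xi\pm B\mathbf e_i\|_{P_K}^2\big),\qquad\xi=F^{j-1}B\mathbf e_l.$$
Their difference divided by $4U^2$ is the required entry.

By (2), the actual states and inputs differ from these ideal ones by $O(\lambda)$ and have size $O(U)$. In particular, the projection is inactive. For large $s$, the normalized difference has error at most
$$C(h\lambda/U+\alpha^{2h})\le Cs^{-1/4}/\lambda\le\delta/2.$$

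Round each of its $2h$ summands to the nearest multiple of $\delta/(2h)$. This adds an error of at most $\delta/2$. By (12), the final sum, in these units, is an integer of absolute value at most $Ch$. It is determined by its residue modulo $2\lceil Ch\rceil+1$, so the register only needs to accumulate that residue. Processing the entries in turn estimates $\phi(K)$ within $\delta$, using $O(\log h)$ bits and $O(h)$ steps.

*Refinement.* Suppose the register holds a gain in $\mathcal K_p$ within $C_1\delta_p$ of $K_*$, and put $\delta=\delta_{p+1}$. Consider the members of $\mathcal K_{p+1}$ within $(2C_1+1)\delta$ of this gain. A volume comparison bounds their number by a constant. All lie within $(4C_1+1)\delta$ of $K_*$, and one lies within $\delta$.

Test them in a fixed order, and select the first whose estimated $\phi$ is at most $(C_2+1)\delta$. By (12), such a gain exists and lies within $C_1\delta$ of $K_*$. During the tests, candidates are specified relative to the old gain, which takes $O(1)$ extra bits. Pad the tests to a fixed length so that the clock determines the phase. If no candidate passes, which can happen only outside the noise event, use a default member of $\mathcal K_{p+1}$.

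Stop at the last $p$ with $\delta_p\ge s^{-\beta}$. Rest, and use the resulting gain for the remainder of the epoch. The register needs at most
$$\log_2\mathsf N(s^{-\beta})+O(\log h)$$
bits. Since $s\le t$, this proves the memory bound.

*Regret.* The first epoch contributes a constant. Consider a later epoch, and suppose the noise events for it and its predecessor both hold. It starts with state $O(\lambda)$. The search takes $O(\lambda^3)$ steps, each with $e_t\le CU^2$. Afterwards, (2) gives $e_t\le C\lambda^2s^{-2\beta}$. The epoch contributes at most $C\lambda^{11}s^{1-2\beta}$.

As in Theorem 2, the complementary events have probability $O(s^{-8})$, while $\mathbb Ee_t^2\le Ct^4$. They contribute $O(1)$ in total. Summing over epochs and applying Lemma 1 proves the regret bound. ∎

**The gain set has nonempty interior when $S$ does.** We use the perturbation from [4]. Choose an interior point $(A,B)$ of $S$ with $A$ invertible, and let $K$ and $P$ be its optimal gain and Riccati solution. Then
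$$F=A+BK=(I+BR^{-1}B^\top P)^{-1}A$$
is invertible.

Along $\Theta_\eta=(A-\eta\Delta K,\ B+\eta\Delta)$, the closed loop under $K$ is unchanged. The residual of $K$ is therefore $\eta\Delta^\top PF$, and (11) gives
$$\frac d{d\eta}K(\Theta_\eta)\Big|_{\eta=0}=-(R+B^\top PB)^{-1}\Delta^\top PF.$$
As $\Delta$ varies, the right side ranges over all of $\mathbb R^{m\times n}$. Thus $K(\cdot)$ is a submersion at this point, and its image contains an open set. ∎
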